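# On the Limits of Single-Run Comparisons When Tuning RLS$_k$ for OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Oliveto and Sudholt showed that the configurator ParamRLS-F tunes the neighbourhood size $k\in\{1,\dots,5\}$ of RLS$_k$ for OneMax efficiently, with a linear cutoff time and one run per evaluation. We determine how far this extends to larger ranges $\{1,\dots,\phi\}$. Let $n$ be the problem size, $\kappa$ the cutoff time and $r$ the number of runs per evaluation. For $2\le\phi\le\sqrt n$ and $C_0n\le\kappa\le\exp(n^{1/4})$, where $C_0$ is a sufficiently large constant, we prove that ParamRLS-F with the $\pm\{1,2\}$ operator needs
$$\Theta\left(\phi+\frac{\phi^{5/2}}{\sqrt{rn}\,\ln\kappa}\right)$$
evaluations in expectation to reach $k=1$. In this setting, single runs of polynomial length give a tuning time linear in $\phi$ exactly when $\phi=O((n\log^2n)^{1/3})$. Changing the performance metric does not remove the obstacle. For all $2\le\phi\le n$ and $n\le\kappa\le\exp(n^{1/4})$, the lower bound holds up to a factor of $\sqrt{\ln\kappa}$ for every metric computed from the best-so-far fitness values of the runs.

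**Keywords:** Parameter tuning, Algorithm configurators, Lower bounds, Fixed-budget analysis

## 1 Introduction

Algorithm configurators such as ParamILS [5] search for good parameter values by running a target algorithm and comparing the outcomes. The user must choose which values are permitted, how long each run lasts (the *cutoff time*) and how many runs go into a comparison. These choices interact: if neighbouring values perform almost equally well, then their comparison is decided largely by chance.

Some theoretical work designs configurators with worst-case guarantees [6]. The runtime analysis of simple configurators on concrete problems began with Hall, Oliveto and Sudholt [1]. Their configurator ParamRLS-F compares the fitness values reached within the cutoff time $\kappa$. They applied it to RLS$_k$, the local search algorithm that flips exactly $k$ bits. For Ridge\* they allowed $k\le\phi$ with $\phi$ up to $\sqrt n$, while for OneMax they fixed $\phi=5$. There, every $\kappa\ge4n$ and a single run per evaluation suffice to identify $k=1$, the value with the best optimisation time. The sufficiency of single runs is one of their main conclusions.

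Later work obtained tuning times linear in the size of the parameter space for further simple scenarios [2, 3]. The same authors also proved that configurators with constant step sizes always need $\Omega(\phi)$ evaluations [4]. To our knowledge, this distance bound is the best known lower bound for ParamRLS-F on OneMax, and no matching upper bound is known for growing $\phi$.

In this paper we analyse OneMax over the range $2\le\phi\le\sqrt n$ that [1] uses for Ridge\*. For $C_0n\le\kappa\le\exp(n^{1/4})$ and any number of runs $r$, ParamRLS-F with the $\pm\{1,2\}$ operator reaches $k=1$ after $\Theta(\phi+\phi^{5/2}/(\sqrt{rn}\ln\kappa))$ evaluations in expectation. The tuning time is therefore linear if and only if
$$r\ln^2\kappa=\Omega(\phi^3/n).$$
So quadrupling the number of runs has the same effect on the bound as squaring the cutoff time. For $\phi=\sqrt n$, single runs of polynomial length need $\Theta(n^{3/4}/\log n)$ evaluations. They achieve $O(\sqrt n)$ only with a cutoff time of $\exp(\Omega(n^{1/4}))$.

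The explanation is that, for large $k$, RLS$_k$ ends about $n\sqrt{\ln\kappa}/k^{3/2}$ ahead of RLS$_{k+2}$, while the final fitness of either fluctuates by about $\sqrt{n/\ln\kappa}$. We prove both estimates up to constant factors. The regime of interest is the one where the lead is smaller than the fluctuations, so the method of separating confidence intervals used in [1, 3] does not apply.

We also show that the whole fitness trajectory reveals little more than its final value. For $2\le\phi\le n$ and $n\le\kappa\le\exp(n^{1/4})$, ParamRLS needs $\Omega(\phi+\phi^{5/2}/(\sqrt{rn}\ln^{3/2}\kappa))$ evaluations under any metric based on best-so-far fitness values. For $\phi=n$ and single runs of polynomial length this is $\Omega(n^2/\log^{3/2}n)$. Deciding every comparison by a coin toss already takes only $O(n^2)$ evaluations.

Several of our tools have earlier uses. The drift of $k$-bit mutations was studied in depth by Doerr, Doerr and Yang [7]. Fixed-budget analysis is due to Jansen and Zarges [8], and Kötzing and Witt [9] applied variable drift to it. Treating the gap between two runs as a drift process is an idea from [1]. We apply it to coupled runs, through a recursion of Lindley's type [10]. The relative entropy argument in Section 3 follows the usual pattern of bandit lower bounds [11].

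Section 2 describes the setting. Section 3 treats arbitrary metrics and Section 4 proves the tight bound for ParamRLS-F. The remaining proofs are given in the appendix.

## 2 Preliminaries

Throughout we assume
$$n\le\kappa\le\exp(n^{1/4})\qquad\text{and write}\qquad L:=\ln\kappa .$$
Asymptotic statements refer to $n\to\infty$ and are uniform in $k,\phi,\kappa$ and $r$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

### 2.1 The Configurator: ParamRLS

We use the configurator of [1]. Its *active parameter* $k$ starts uniformly at random in $\{1,\dots,\phi\}$. Each *evaluation* proposes $k+j$, where $j$ is uniform in $\{\pm1\}$ or in $\{\pm1,\pm2\}$, depending on the local search operator. Infeasible proposals are rejected. Otherwise both configurations perform $r$ fresh independent runs of $\kappa$ iterations, and one configuration is kept. Let $T$ be the number of evaluations until the active parameter first equals 1.

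ParamRLS-F compares the runs in pairs. The higher final fitness wins. If the fitness values agree, the earlier last improvement wins, and if these times also agree, the pair is a draw. The configuration with more wins is kept, with a fair coin deciding ties.

More generally, a *trajectory-based metric* is any, possibly randomised, acceptance rule that may use:

- the active parameter and all earlier evaluations;
- for each of the two configurations, the best-so-far fitness at times $0,\dots,\kappa$ in each run.

The rule is not told the proposed value or the fitness of rejected offspring. This class includes ParamRLS-F, the time-based ParamRLS-T of [1], mean fitness, area under the fitness curve, and statistical tests on any of these quantities.

Let $A_j$ be the probability that the proposal $k+j$ is accepted. For the two operators, the expected decrease of the active parameter is, respectively,
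$$\tfrac12(A_{-1}-A_1)\qquad\text{and}\qquad\tfrac14(A_{-1}-A_1)+\tfrac12(A_{-2}-A_2).\tag{1}$$

To describe majority votes, let $M_r(u)=\Pr(\mathrm{Bin}(r,u)>r/2)+\frac12\Pr(\mathrm{Bin}(r,u)=r/2)$. Then $M_r(1-u)=1-M_r(u)$, and $M_r'(u)=(2m+1)\binom{2m}{m}(u(1-u))^m$ for $m=\lfloor(r-1)/2\rfloor$. Consequently, for $0\le x\le\frac12$,
$$0\le M_r'=O(\sqrt r),\qquad M_r(\tfrac12+x)-\tfrac12\ \ge\ \max\{x,\ \Omega(\min\{1,\sqrt r\,x\})\}.\tag{2}$$

### 2.2 The Target Algorithm: RLS$_k$ on OneMax

RLS$_k$ starts from a uniformly random bit string. It repeatedly flips $k$ distinct random bits and keeps the result unless the fitness decreases. Let $s_t$ be its distance to the optimum at time $t$. We call distances *levels*, and put $\theta(s)=1-2s/n$ and $\theta_t=\theta(s_t)$.

Let $G_k(s)$ be the sum of $k$ draws without replacement from an urn with $s$ entries $+1$ and $n-s$ entries $-1$. One iteration takes level $s$ to $s-G_k(s)^+$. Define
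$$p_k(s,g)=\Pr(G_k(s)=g),\qquad Q_k(s,g)=\Pr(G_k(s)\ge g),$$
$$P_k(s)=Q_k(s,1),\qquad\Delta_k(s)=\mathrm E[G_k(s)^+].$$
The variable $G_k(s)$ has mean $-k\theta(s)$ and variance at most $k$. By Hoeffding's inequality for sampling without replacement [12], a deviation of at least $u$ from the mean in a given direction has probability at most $\exp(-u^2/(2k))$.

We call $k$ *large* if $n^{0.28}\le k\le n/2$. For large $k$ we write
$$\gamma:=\sqrt{L/k}\le n^{-0.015}.$$

### 2.3 A General Result for ParamRLS

Since steps have length at most 2, we have $\mathrm E[T]=\Omega(\phi)$ for $\phi\ge2$ (cf. [4]). A weak drift gives more.

**Lemma 1.** *Let $\phi\ge12$ and $\mu\ge1/\phi$. Suppose that, given any history, the expected decrease of the active parameter is at most $\mu$ whenever it lies in $[\phi/6,\phi/3+2]$. Then $\mathrm E[T]=\Omega(\phi/\mu)$.*

*Proof.* The potential $((\phi/3-k)^+)^2$ starts at 0 with probability at least $2/3$. While $k\ge\phi/6$, its expected increase per step is at most $\phi\mu/3+4=O(\phi\mu)$. It must exceed $\phi^2/36$ before $k=1$ is reached. Optional stopping proves the claim. ∎

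## 3 ParamRLS with an Arbitrary Performance Metric

### 3.1 Analysis of RLS$_k$ on OneMax

We begin with exact relations for a single iteration.

**Lemma 2.** *Let $k\le n/2$, $y=n-2s$ and $g\equiv k\pmod 2$. Whenever the denominators are non-zero,*
$$\frac{p_k(s,g+2)}{p_k(s,g)}=\frac{k-g}{k+g+2}\cdot\frac{n-k-y-g}{n-k+y+g+2},\tag{3}$$
$$\frac{p_{k+2}(s,g)}{p_k(s,g)}=\frac{(k+1)(k+2)}{(k+2)^2-g^2}\cdot\frac{(n-k)^2-(y+g)^2}{(n-k)(n-k-1)},\tag{4}$$
$$Q_k(s,g)-Q_k(s-1,g)=\frac{k+g}{2s}\,p_k(s,g),\tag{5}$$
$$Q_{k+2}(s,g)-Q_k(s,g)=\frac{p_{k+1}(s,g-1)}2\left(\frac{g-1}{k+1}-\frac{y+g-1}{n-k-1}\right),\tag{6}$$
$$\frac{kP_k(s)}{2s}\le\Delta_k(s)-\Delta_k(s-1)\le\min\left\{\frac{2kP_k(s)}s,\frac{2k}n\right\}.\tag{7}$$

In particular, $Q_k(s,g)$ is non-decreasing in $s$. For $g\ge1$ and $\theta(s)\ge0$, the ratio (3) is at most $(1-g/k)(1-\theta(s))$. The next lemma describes the size of an improvement.

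**Lemma 3.** *There is a constant $c_0>0$ such that the following hold.*

*(a) Let $k\le n/2$, $k^{-1/2}\le\Lambda\le c_0$ and $|\theta(s)|\le\Lambda$. The ratio (3) is at least $1-20\Lambda$ for $g\le3k\Lambda$. Moreover, $p_k(s,g)=O(\Lambda)Q_k(s,g)$ for $g\le k\Lambda$, and $P_k(s)\ge\exp(-O(k\Lambda^2))$.*

*(b) Let $k\le\sqrt n$, $\theta(s)\ge-1/(2\sqrt k)$ and $\lambda=\theta(s)^++k^{-1/2}$. Then $p_k(s,g)=\Omega(\lambda)Q_k(s,g)$ for all $g\ge1$ with $g\equiv k\pmod2$, and*
$$\Delta_k(s)=\Theta(P_k(s)/\lambda),\qquad\mathrm E[(G_k(s)^+)^2]=O(P_k(s)/\lambda^2).$$
*If also $s=\Omega(n)$, then $\ln\Delta_k(s)-\ln\Delta_k(s-1)=\Theta(k\lambda/n)$.*

We can now locate the end of a run roughly.

**Lemma 4.** *There is a constant $c_1>0$ such that, for large $k$, every level with $\theta(s)\le c_1\gamma$ has $P_k(s)\ge\kappa^{-0.01}$. With probability at least $1-4\kappa^{-7}$, a run of RLS$_k$ is* typical, *meaning that*
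$$|\theta_0|\le4\sqrt{L/n},\qquad s_t-s_{t+1}\le8k\gamma\ \text{ for all }t<\kappa,\qquad c_1\gamma\le\theta_\kappa\le12\gamma.$$

*Proof.* The first claim follows from monotonicity and Lemma 3(a) with $\Lambda=c_1\gamma$, for $c_1$ small enough.

By Hoeffding's inequality, except with probability $3\kappa^{-7}$, we have $|\theta_0|\le4\sqrt{L/n}\le4\gamma$ and every mutation satisfies $G_k(s_t)\le k(4\gamma-\theta_t)$. Then every improvement has size at most $8k\gamma$ and starts from $\theta_t<4\gamma$. Hence $\theta_\kappa\le4\gamma+16k\gamma/n\le12\gamma$.

There are $O(n\gamma)=O(n^{0.985})=o(\kappa^{0.99})$ levels with $-4\gamma\le\theta\le c_1\gamma$. Each is left with probability at least $\kappa^{-0.01}$ per step. By Chernoff bounds, the run stays among them for $\kappa$ steps with probability $\exp(-\Omega(\kappa^{0.99}))\le\kappa^{-7}$. ∎

The following lemma shows that neighbouring values of equal parity are hard to tell apart.

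**Lemma 5.** *Let $k$ and $k+2$ be large. The total variation distance between the trajectories $(s_t)_{t\le\kappa}$ of $r$ independent runs of RLS$_k$ and those of $r$ independent runs of RLS$_{k+2}$ is $O(\sqrt{rn}\,\gamma^3)$.*

*Proof.* Since $\sqrt{rn}\,\gamma^3\ge\sqrt r/n$, we may assume $r\le n^2$. We modify both chains. At levels with $|\theta|\le12\gamma$, the mutation is conditioned on $|G|\le20k\gamma$. At all other levels the chain stops. By Lemma 4 and Hoeffding's inequality, this changes the law of the $r$ runs by $O(r\kappa^{-7})=O(n^{-5})$, which is negligible.

Fix a level with $|\theta|\le12\gamma$. By (4), the two conditioned laws of $G$ have pointwise ratio $1+O(\gamma^2)$. Let $\tilde P$ be the improvement probability of the modified RLS$_k$, and consider the $\chi^2$-divergence between the two laws of $G^+$. Positive values contribute $O(\gamma^4\tilde P)$. The probabilities of the value 0 differ by $O(\gamma^2)\min\{\tilde P,1-\tilde P\}$, so this value also contributes $O(\gamma^4\tilde P)$.

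Relative entropy is at most the $\chi^2$-divergence. By the chain rule, the relative entropy between single modified runs is therefore $O(\gamma^4)$ times the expected number of improvements of the modified RLS$_k$.

The conditioned $G$ has at least $k\gamma\ge1/\gamma$ positive values. By Lemma 3(a), their consecutive probabilities have ratio at least $1-O(\gamma)$. So an improvement has expected size $\Omega(1/\gamma)$. The total progress is $O(n\gamma)$, hence the expected number of improvements is $O(n\gamma^2)$. The relative entropy for $r$ runs is thus $O(rn\gamma^6)$, and Pinsker's inequality completes the proof. ∎

### 3.2 ParamRLS Performance Analysis

Although $k$ and $k+1$ have different parities, formula (1) only compares the proposals $k-j$ and $k+j$. These have the same parity.

**Theorem 6.** *Let $2\le\phi\le n$, $n\le\kappa\le\exp(n^{1/4})$ and $r\ge1$. ParamRLS for RLS$_k$ on OneMax, with operator $\pm1$ or $\pm\{1,2\}$ and any trajectory-based metric, has*
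$$\mathrm E[T]=\Omega\left(\phi+\frac{\phi^{5/2}}{\sqrt{rn}\,(\ln\kappa)^{3/2}}\right).$$

*Proof.* For $\phi\le n^{1/3}$ the first term dominates. Otherwise all integers in $[\phi/6-2,\phi/3+4]$ are large and feasible. Let $k\in[\phi/6,\phi/3+2]$. Given the history, $A_{-j}$ and $A_j$ are acceptance probabilities of the same rule, applied to runs of RLS$_{k-j}$ and of RLS$_{k+j}$. Applying Lemma 5 once or twice gives $|A_{-j}-A_j|=O(\sqrt{rn}(L/\phi)^{3/2})$. Now use (1) and Lemma 1. ∎

## 4 ParamRLS-F for RLS$_k$ and OneMax

In this section and in the appendix proofs belonging to it, all neighbourhood sizes, including $k+2$, are at most $\sqrt n$. For large $k$ we define
$$\sigma=\sqrt{\frac nL},\qquad d=\frac{n\gamma}k\ge n^{1/4},\qquad\beta_k=\frac d\sigma=\frac{\sqrt n\,L}{k^{3/2}}.$$
We will see that $\sigma$ is the spread of the final level and $d$ is the lead of RLS$_k$ over RLS$_{k+2}$.

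### 4.1 The Distribution of the Final Fitness

**Lemma 7.** *Let $k\le\sqrt n$ be large.*

*(a) For every $v$, $\Pr(s_\kappa=v)=O(1/\sigma)$.*

*(b) Some interval of length $O(\sigma)$ contains $s_\kappa$ with probability at least $1/2$.*

*Proof.* We drop the index $k$ and put $w=n/(k\gamma)$. Then $k\gamma/w=kL/n=o(1)$, and moving by $w$ levels changes $\theta$ by $2\gamma/L=o(\gamma)$. By Lemma 3(b), the levels with $c_1\gamma/2\le\theta(u)\le12\gamma$ satisfy
$$P(u)=\Theta(\gamma\Delta(u)),\qquad\ln\Delta(u)-\ln\Delta(u-1)=\Theta(1/w).\tag{8}$$
So if $c_1\gamma\le\theta(v)\le12\gamma$, then $P$ and $\Delta$ vary only by constant factors on $[v,v+w]$.

**(a)** By Lemma 4 we may assume $c_1\gamma\le\theta(v)\le12\gamma$. Continue the run indefinitely, and call its sequence of distinct levels its *path*. Let $N=\lfloor c_1\gamma w/16\rfloor=\Theta(n/k)$. Let $\mathcal E$ be the event that the path visits at least $N$ levels of the window $(v,v+w]$ and then enters $v$ by a jump of size at most $8k\gamma$.

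Suppose a typical run ends in $v$ but $\mathcal E$ fails. The run starts above the window and enters it at a level of at least $v+w/2$. So fewer than $N$ jumps from the window cover a distance of $w/2$. By (3), each of these jumps is dominated by twice a geometric variable with parameter $c_1\gamma/2$. The sum of $N$ such variables has mean at most $w/4$, so this case has probability $e^{-\Omega(N)}$.

At most one jump leads from above $v$ to a level at most $v$. Lemma 3(a) therefore gives
$$\Pr(\mathcal E)\le\sum_{v<u\le v+8k\gamma}\Pr(\text{visit }u)\frac{p(u,u-v)}{P(u)}\le O(\gamma)\sum_{u>v}\Pr(\text{visit }u)\frac{Q(u,u-v)}{P(u)}=O(\gamma).$$

Now condition on a path in $\mathcal E$. The waiting times at its levels are independent and geometric. At least $N$ of those before $v$ have parameter at most some $q=O(P(v))$, and $q=o(1)$ by Hoeffding's inequality. By Fourier inversion, every point probability of the arrival time at $v$ is at most
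$$\frac1{2\pi}\int_{-\pi}^{\pi}\left(1+\frac{1-\cos x}{q^2}\right)^{-N/2}dx=O\left(\frac{P(v)}{\sqrt N}\right).$$
The conditional probability of $s_\kappa=v$ is thus at most $O(P(v)/\sqrt N)\sum_{i\ge0}(1-P(v))^i=O(1/\sqrt N)$. Altogether,
$$\Pr(s_\kappa=v)\le O(\gamma/\sqrt N)+e^{-\Omega(N)}+4\kappa^{-7}=O(1/\sigma).$$

**(b)** Let $\eta=\sqrt{k/n}$, let $s^*$ be the largest level with $\theta\ge-4\sqrt{L/n}$, and put $\Phi(s)=\sum_{s<u\le s^*}1/\Delta(u)$. By Lemma 3(b), $\ln\Delta$ changes by $O(1/w)$ per level throughout a typical run. Also $k\gamma/w=kL/n\le\eta$. So in a typical run,
$$\Phi(s_{t+1})-\Phi(s_t)=(1+O(\eta))\frac{s_t-s_{t+1}}{\Delta(s_t)}.$$
Such a run also has $\Phi(s_0)=O(\sqrt{nL})=O(\eta\kappa)$, since $\Delta\ge P=\Omega(1)$ for $|\theta|\le k^{-1/2}$.

Call $s\le s^*$ *good* if $\theta(s)\le12\gamma$ and $\Phi(s)\le2\kappa$. We claim that good levels satisfy $1/P(s)=O(\eta^2\kappa)$. For $\theta(s)\le c_1\gamma$ this follows from $P(s)\ge\kappa^{-0.01}$. Otherwise (8) gives $2\kappa\ge\Phi(s)=\Omega(w/\Delta(s))=\Omega(1/(\eta^2P(s)))$.

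Let $\tau$ be the minimum of $\kappa$ and the first time at which $s_t$ is not good. Consider the martingale sum
$$Y=\sum_{t<\tau}\left(\frac{s_t-s_{t+1}}{\Delta(s_t)}-1\right).$$
By Lemma 3(b), each term has conditional variance $O(1/P(s_t))$, so $\mathrm E[Y^2]=O(\eta^2\kappa^2)$. With probability at least $1/2$, the run is typical and $|Y|=O(\eta\kappa)$. Then $\Phi(s_\tau)=\tau+O(\eta\kappa)<2\kappa$, so $s_\tau$ is good. Hence $\tau=\kappa$ and $\Phi(s_\kappa)=(1+O(\eta))\kappa$.

It remains to count the levels $v$ with $c_1\gamma\le\theta(v)\le12\gamma$ and $\Phi(v)=(1+O(\eta))\kappa$. By (8), the terms of $\Phi(v)$ decay geometrically at rate $\Omega(1/w)$ over $\Omega(n\gamma)=\Omega(Lw)$ levels. Each of the remaining $O(Lw)$ terms is at most $e^{-\Omega(L)}/\Delta(v)$. Thus $\Phi(v)=O(w/\Delta(v))$, which means $\Phi(v-1)-\Phi(v)=\Omega(\kappa/w)$. The levels in question therefore form an interval of length $O(\eta w)=O(\sigma)$. ∎

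### 4.2 Lower Bound for ParamRLS-F

To compare two configurations we couple their runs. For $U$ uniform in $(0,1]$, let
$$G_k(s,U)=\max\{g:Q_k(s,g)\ge U\},\qquad F_k(s,U)=s-G_k(s,U)^+.$$
*Coupled runs* start at the same level and use the same independent variables $U_0,U_1,\dots$. We write $s_t$ for the level of RLS$_k$ and $s_t'$ for that of RLS$_{k+2}$.

By (5), $G_k(s,U)$ is non-decreasing in $s$. The next level is monotone up to one unit:
$$2k\le s\le s'\le3n/4\quad\Longrightarrow\quad F_k(s',U)\ge F_k(s,U)-1.\tag{9}$$
To see this, let $u$ lie in the same range and put $i=(k+g)/2$. Distinguishing how many of two additional wrong bits are flipped gives
$$\binom nk\bigl(Q_k(u+2,g+2)-Q_k(u,g)\bigr)=\binom u{i-1}\binom{n-u-2}{k-i-1}-\binom ui\binom{n-u-2}{k-i}\le0.$$
So $G_k(u+2,U)\le G_k(u,U)+2$. Hence $G_k(s',U)\le G_k(s,U)+s'-s+1$, which implies (9).

**Lemma 8.** *Let $k$ be large and $k+2\le\sqrt n$. If both coupled runs are typical, then $s'_\kappa\le s_\kappa+O(d)$.*

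*Proof.* Let $D=\lceil Cd\rceil$ for a large constant $C$. Let $s$ be a level of the typical run of RLS$_k$, and put $\lambda=\theta(s)^++k^{-1/2}\le13\gamma$. By (4), for all $g\ge1$,
$$Q_{k+2}(s,g)\ge(1-O(\lambda^2))Q_k(s,g).$$
On $[s,s+D]$ the value of $\theta$ changes by $O(\gamma/k)=o(k^{-1/2})$. So (5) and Lemma 3(b) give
$$Q_{k+2}(s+D,g)\ge\exp(\Omega(Dk\lambda/n))\,Q_{k+2}(s,g).$$
Since $Dk\lambda/n\ge C\lambda^2/13$, a large enough $C$ yields $G_{k+2}(s+D,U)^+\ge G_k(s,U)^+$.

We show by induction that $s_t'\le s_t+D+1$. If $s_t'\ge s_t+D$, then RLS$_{k+2}$ gains at least as much as RLS$_k$. Otherwise (9) gives $s'_{t+1}\le F_{k+2}(s_t+D,U_t)+1\le s_{t+1}+D+1$. ∎

**Theorem 9.** *Let $2\le\phi\le\sqrt n$, $n\le\kappa\le\exp(n^{1/4})$ and $r\ge1$. ParamRLS-F for RLS$_k$ on OneMax, with operator $\pm1$ or $\pm\{1,2\}$, has*
$$\mathrm E[T]=\Omega\left(\phi+\frac{\phi^{5/2}}{\sqrt{rn}\,\ln\kappa}\right).$$

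*Proof.* Again we may assume $\phi>n^{1/3}$. Let $k\in[\phi/6,\phi/3+2]$ and $j\in\{1,2\}$. Let $S$ and $S'$ be the final levels of coupled runs of RLS$_{k-j}$ and RLS$_{k+j}$. Applying Lemma 8 once or twice shows that $S'\le S+O(d)$, except with probability $O(\kappa^{-7})$.

Let $V$ be the final level of an independent run of RLS$_k$. By Lemma 7(a),
$$\Pr(S\le V)-\Pr(S'<V)\le\Pr(S\le V\le S')=O(d/\sigma)=O(\beta_\phi).$$
However equal fitness values are resolved, $A_{-j}\le M_r(\Pr(S\le V))$ and $A_j\ge M_r(\Pr(S'<V))$. By (2), $A_{-j}-A_j\le O(\sqrt r\beta_\phi)$. The claim follows from (1) and Lemma 1. ∎

### 4.3 The Lower Bound is Tight

For the upper bound we need RLS$_k$ to actually build up a lead.

**Lemma 10.** *For every constant $\alpha\in(0,1/4)$ there are constants $\varepsilon\in(0,1)$ and $B>0$ with the following property. Let $k+2\le\sqrt n$ and $0<\Lambda\le1-2\alpha$. For the coupled runs there is a random variable $W\ge0$ with $\mathrm E[W^2]=O(n(\Lambda+k^{-1/2})^3)$ such that, whenever $|\theta_0|\le n^{-1/3}$ and $\theta_\kappa\le\Lambda$,*
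$$s'_\kappa-s_\kappa\ge\frac nk\left(\varepsilon\theta_\kappa-\frac B{\sqrt k}\right)-W.$$

For large $k$, this lead gives a bias of the same order as the bound used in Theorem 9.

**Lemma 11.** *Let $k$ be large, $k+2\le\sqrt n$ and $b_k=\min\{1,\beta_k\}$. Let $S_k,S_{k+1},S_{k+2}$ be the final levels of independent runs with these neighbourhood sizes. Then*
$$\Pr(S_k<S_{k+2})\ge\tfrac12+\Omega(b_k),\qquad\Pr(S_{k+2}\le S_{k+1})\le\Pr(S_k<S_{k+1})+o(b_k).$$

*Proof.* Apply Lemma 10 with $\alpha=1/5$ and $\Lambda=12\gamma$. Then $\mathrm E[W^2]=O(n\gamma^3)=O(\gamma d^2)$. Let $\delta=\varepsilon c_1/3$. If the run of RLS$_k$ is typical, the coupled final levels satisfy $S'-S\ge2\delta d-W$. On atypical runs we redefine $W=n+2\delta d$. The inequality then always holds, and $\mathrm E[W]=o(d)$.

Let $V$ be the final level of an independent run of RLS$_k$ or RLS$_{k+1}$. The event $S'\le V<S+\delta d$ requires $W>\delta d$ and confines $V$ to at most $W$ values. By Markov's inequality and Lemma 7(a), its probability is both $o(1)$ and $o(d/\sigma)$. Hence
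$$\Pr(V<S')\ge\Pr(V<S+\delta d)-o(b_k).$$
Taking $V$ from RLS$_{k+1}$ proves the second claim.

If $V$ comes from RLS$_k$, then by symmetry $\Pr(V<S+\delta d)=\frac12+\frac12\Pr(|V-S|<\delta d)$. Split the interval of Lemma 7(b) into $O(1/b_k)$ pieces of diameter less than $\delta d$. By the Cauchy–Schwarz inequality, $V$ and $S$ fall into the same piece with probability $\Omega(b_k)$. This proves the first claim. ∎

For small $k$, single comparisons are reliable. This remains true when the runs get stuck close to the optimum.

**Lemma 12.** *There is a constant $C_0\ge4$ such that, for $C_0n\le\kappa\le\exp(n^{1/4})$ and $k\le2n^{0.28}$, RLS$_k$ wins a single run against RLS$_{k+2}$ with probability at least $0.9$.*

We are now ready to determine the tuning time.

**Theorem 13.** *Let $2\le\phi\le\sqrt n$, $C_0n\le\kappa\le\exp(n^{1/4})$ and $r\ge1$. ParamRLS-F for RLS$_k$ on OneMax, with operator $\pm\{1,2\}$, has*
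$$\mathrm E[T]=\Theta\left(\phi+\frac{\phi^{5/2}}{\sqrt{rn}\,\ln\kappa}\right).$$

*Proof.* The lower bound is Theorem 9. For the upper bound, give the active parameter $k$ the potential $k$ if $k\ge2$, and 0 if $k=1$. Infeasible upward proposals have $A_j=0$ and satisfy all the bounds below.

First let $2\le k<n^{0.28}+2$. For $k\ge3$, Lemma 12 and (2) give $A_{-2}\ge0.9$. For $k=2$ we have $A_{-1}\ge0.9$, because for every $\kappa\ge4n$, RLS$_1$ beats RLS$_2$ with probability $1-o(1)$ [1, Section 4.1]. In both cases this move lowers the potential by at least 2. Lemma 12 also gives $A_2\le0.1$. The expected decrease is at least $(2\cdot0.9-1-2\cdot0.1)/4=0.15$.

Now let $k-2$ be large. By Lemma 11 and (2), there is a constant $c>0$ such that $a:=M_r(\frac12+cb_k)-\frac12$ satisfies
$$A_{-2}\ge\tfrac12+a,\qquad A_2\le\tfrac12-a,\qquad A_1-A_{-1}\le\min\{1,o(\sqrt r\,b_k)\}.$$
By (1), the expected decrease is at least $a-\frac14\min\{1,o(\sqrt r\,b_k)\}$. If $a\ge0.3$, this is at least $0.05$. Otherwise Hoeffding's inequality implies $\sqrt r\,b_k=O(1)$. Then (2) gives $a=\Omega(\sqrt r\,b_k)$, which dominates the error term.

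In all cases the expected decrease is $\Omega(\min\{1,\sqrt{rn}\,L/\phi^{3/2}\})$. The initial potential is at most $\phi$, so additive drift proves the upper bound. ∎

## 5 Conclusions

Single runs tune RLS$_k$ for OneMax in linear time well beyond the five values considered in [1], but only up to a definite limit. Under the assumptions of Theorem 13, the expected number of evaluations is $O(\phi)$ exactly when $r\ln^2\kappa=\Omega(\phi^3/n)$. Past this point, additional runs reduce the number of evaluations polynomially, whereas a longer cutoff time reduces it only logarithmically. By Theorem 6, no other trajectory-based metric gains more than a factor of $O(\sqrt{\ln\kappa})$.

Neither remedy reduces the total tuning time $\mathrm E[T]\cdot\kappa r$. Within the range of Theorem 13, its smallest order is $\Theta(n\phi+\sqrt n\,\phi^{5/2}/\log n)$, attained with one run and a linear cutoff time.

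Our lower bounds concern the two local operators of [1]. They do not cover operators with long steps, such as the harmonic operator of [4]. We have not optimised $C_0$, and for $\phi>\sqrt n$ we prove only a lower bound.

## A Remaining Proofs

### A.1 Proof of Lemma 2

With $i=(k+g)/2$ we have $p_k(s,g)=\binom si\binom{n-s}{k-i}/\binom nk$. Taking ratios gives (3) and (4).

For (5), correct a uniformly random one of the $s$ wrong bits. The event $G\ge g$ is lost exactly when $G=g$ and this bit is among the $i$ wrong bits flipped.

For (6), the events $G_k\ge g$ and $G_{k+2}\ge g$ can differ only if the first $k+1$ draws sum to $g-1$. In that case the event is gained if draws $k+1$ and $k+2$ are both $+1$, and lost if both are $-1$. Conditionally, these two draws are independent, with means $(g-1)/(k+1)$ and $-(y+g-1)/(n-k-1)$. The probability of $++$ minus that of $--$ is half the sum of these means.

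Finally,
$$\Delta_k(s)=\sum_{i\ge1}Q_k(s,i)=\sum_{g\ge1,\ g\equiv k}\min\{g,2\}\,Q_k(s,g).\tag{10}$$
Summing (5) with these weights gives (7), since $k/2\le(k+g)/2\le k$ and the expected number of wrong bits flipped is $ks/n$. ∎

### A.2 Proof of Lemma 3

We omit $k$ and $s$ from the notation.

**(a)** For $g\le3k\Lambda$, the ratio (3) is at least
$$1-\frac{(2g+2)^+}k-\frac{2(y+g+1)^+}{n-k}\ge1-20\Lambda.$$
For $g\le k\Lambda$ we can apply this bound $\lfloor1/\Lambda\rfloor$ times, as $1/\Lambda\le k\Lambda$. Summing gives $Q(g)=\Omega(p(g)/\Lambda)$. It follows that $Q(g+2)\ge(1-O(\Lambda))Q(g)$ for $g\le0$ with $g\equiv k$. Chebyshev's inequality gives $\Pr(G\ge-3k\Lambda)\ge3/4$. For small enough $c_0$, iterating $O(k\Lambda)$ times yields $P\ge\exp(-O(k\Lambda^2))$.

**(b)** For $g\ge1$, the ratio (3) is at most $\exp(-g/k-\theta^++O(k^{-1/2}))$. Therefore
$$p(g+2j)\le p(g)\exp\bigl(-j\theta^++O(j/\sqrt k)-j^2/k\bigr)=O\bigl(p(g)e^{-j\lambda}\bigr).$$
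Summing gives $Q(g)=O(p(g)/\lambda)$.

Let $g_0\in\{1,2\}$ have the parity of $k$. Then $p(g_0)=O(\lambda P)$, by (a) if $\lambda\le c_0$ and trivially otherwise. Hence $p(g_0+2j)=O(\lambda Pe^{-j\lambda})$, which gives the upper bounds on both moments. It also shows that each positive value has conditional probability $O(\lambda)$ given $G>0$, so $\Delta=\Omega(P/\lambda)$. The last claim now follows from (7). ∎

### A.3 Proof of Lemma 10

Constants in this proof may depend on $\alpha$. Consider a level $s$ with $-n^{-1/3}\le\theta\le\Lambda$, where $\theta=\theta(s)$. Then $s\ge\alpha n$. Write $\lambda=\theta^++k^{-1/2}\le2$, $P=P_k(s)$ and $\Delta=\Delta_k(s)$. By Lemma 3(b), $P=\Theta(\lambda\Delta)$.

**Comparing the drifts.** The ratio (3) is $\Omega(1)$ at the value $g\in\{-1,0\}$ with the parity of $k$. So $Q_k(s,-1)=O(P)$, and
$$P\le Q_{k+1}(s,0)\le Q_k(s,-1)=O(P),\qquad\Delta_{k+1}(s)\le\Delta+Q_k(s,0)=O(\Delta).$$
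The bracket in (6) equals $-\theta n/(n-k-1)$ plus a term in $[0,(g-1)/k]$. Summing (6) with the weights in (10) gives $\Delta_{k+2}(s)-\Delta=O(\Delta/k)-\theta\cdot\Theta(\lambda\Delta)$. For $\theta\ge0$ we have $\theta\lambda\ge\lambda^2/2-1/(2k)$, and for $\theta<0$ we have $|\theta|\lambda\le\lambda^2=1/k$. Thus there are constants $C\ge1$ and $c>0$ with
$$\Delta_{k+2}(s)\le(1+C/k-2c\lambda^2)\Delta.$$
Summing absolute values instead gives
$$\sum_{i\ge1}|Q_{k+2}(s,i)-Q_k(s,i)|=O(\lambda^2\Delta).\tag{11}$$

Let $\bar s=s+\lceil\varepsilon n\lambda/k\rceil+1$. For $\varepsilon\le1/20$, Lemma 3(b) applies to RLS$_{k+2}$ throughout $[s,\bar s]$. It gives $\Delta_{k+2}(\bar s)\le(1+O(\varepsilon\lambda^2))\Delta_{k+2}(s)$. We fix $\varepsilon$ so small that
$$\Delta_{k+2}(\bar s)\le(1+C/k-c\lambda^2)\Delta.\tag{12}$$

**A moving barrier.** Choose a constant $z\ge1$ with $cz^2\ge C+2$, and define
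$$h(s)=\frac nk\left(\varepsilon\theta(s)-C\min\left\{\theta(s),\frac{3z}{\sqrt k}\right\}-\frac C{\sqrt k}\right),$$
$$\xi(s,U)=G_k(s,U)^+-G_{k+2}(\bar s,U)^+-\bigl(h(F_k(s,U))-h(s)\bigr).$$
We claim that $\mathrm E[\xi]\ge0$.

If $\theta\le z/\sqrt k$, then $\theta$ is at most $3z/\sqrt k$ after the step. So $h$ decreases by $2(C-\varepsilon)\Delta/k$ in expectation. This covers the loss of at most $C\Delta/k$ allowed by (12).

If $\theta>z/\sqrt k$, then (12) gives $\Delta-\Delta_{k+2}(\bar s)\ge2\Delta/k$, while $h$ increases by at most $2\varepsilon\Delta/k$ in expectation.

**The second moment.** We show $\mathrm E[\xi^2]=O(\lambda^2\Delta)$ by splitting $\xi$ into three differences.

1. The difference $G_k(s,U)^+-G_{k+2}(s,U)^+$ has absolute value at most 2, because $G_{k+2}$ lies stochastically between $G_k-2$ and $G_k+2$. Its expected absolute value is the sum in (11).
2. Consider $G_{k+2}(\bar s,U)^+-G_{k+2}(s,U)^+$. The quantile coupling minimises the mean squared difference, so we may bound it using another coupling. Use the same mutation on nested sets of wrong bits. The difference is then at most $2J\cdot\mathbf 1\{G_{k+2}(\bar s)>0\}$, where $J$ counts flips among the $\bar s-s$ additional wrong bits. Given $G_{k+2}(\bar s)$, the variable $J$ is hypergeometric with mean at most $(k+2)(\bar s-s)/\bar s=O(\lambda)$, so its second moment is $O(\lambda)$. By Lemma 3(b) and (12), the contribution is $O(\lambda P_{k+2}(\bar s))=O(\lambda^2\Delta)$.
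3. The change in $h$ is $O(G_k^+/k)$. As $G_k\le k$, its second moment is $O(\Delta/k)=O(\lambda^2\Delta)$.

**The lead stays close to the barrier.** Assume $|\theta_0|\le n^{-1/3}$, and otherwise put $W=0$. Let $Z_t=s_t'-s_t-h(s_t)$, so that $Z_0=-h(s_0)\ge0$. Let $\tau$ be the minimum of $\kappa$ and the first time with $\theta_t>\Lambda$.

For $t<\tau$ write $\xi_t=\xi(s_t,U_t)$. If $s_t'\le\bar s_t$, monotonicity of $G_{k+2}$ gives $Z_{t+1}\ge Z_t+\xi_t$. If $s_t'>\bar s_t$, then (9) and $h(s_t)\le\varepsilon n\lambda/k$ give
$$Z_{t+1}\ge(\bar s_t-s_t-1-h(s_t))+\xi_t\ge\xi_t.$$
In both cases $Z_{t+1}^-\le|Z_t^--\xi_t|$. Since $\xi_t$ has non-negative conditional mean, $(Z_t^-)^2$ increases in expectation by at most $O((\Lambda+k^{-1/2})^2)\,\Delta_k(s_t)$.

The expectation of $\sum_{t<\tau}\Delta_k(s_t)$ is the expected progress up to time $\tau$. This is at most $n(\Lambda+n^{-1/3})/2+k=O(n(\Lambda+k^{-1/2}))$. The lemma follows with $W=Z_\tau^-$ and $B=C(3z+1)$. ∎

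### A.4 Proof of Lemma 12

We first treat runs that come close to the optimum. Let $\tau_j(v)$ be the first time at which RLS$_j$ is at a level of at most $v$. Put $R(v)=\sum_{u=v+1}^n1/P_k(u)$, which may be infinite. Each level is left at most once, so $\mathrm E[\tau_k(v)]\le R(v)$.

**Lemma 14.** *There is a constant $\alpha\in(0,1/4)$ such that, for $k\le2n^{0.28}$ and $-1\le v\le3\alpha n$, the probability that $\tau_{k+2}(v)$ is finite and at most $100R(v)$ is at most $0.01$.*

*Proof.* Let $q=10^{-6}$ and $m=\lfloor k/2\rfloor+1$. To improve, RLS$_k$ must flip at least $m$ wrong bits and RLS$_{k+2}$ at least $m+1$. A run starts above level $qn$ with probability $1-o(1)$, and we assume that it does.

At a level $u$ with $m<u\le qn$, let $\pi_j$ be the probability that RLS$_{k+2}$ flips exactly $m+1+j$ wrong bits. Such a step gains at most $2+2j$. By (3), $\pi_{j+1}\le(2u/n)\pi_j$. Using $P_k(u-1)\ge\binom{u-1}m\binom{n-u}{k-m}/\binom nk$, we also get
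$$\frac{\pi_0}{P_k(u-1)}\le\frac u{m+1}\cdot\frac n{k+1-m}\cdot\frac{(k+1)(k+2)}{(n-k)(n-k-1)}\le\frac{5u}n.$$

Suppose first that $R(v)=\infty$, that is, $v\le m-2$. Reaching $v$ then needs a step with $j\ge1$ from a level $u\le2k+2$. Each such level is left in this way with probability $O(k/n)$. The total probability is $O(k^2/n)=o(1)$.

Now let $v\ge m-1$, and consider the potential $\Psi(u)=R(\max\{u,v\})$. By (5), $P_k(x)/P_k(x-1)\le x/(x-m)$ for $x>m$. Over the levels passed in one step from $u$, this ratio is at most $K$, where $K=2$ if $u\ge3(k+2)$ and $K=k+2$ otherwise. In both cases $2uK^2/n\le1/2$. So for $v<u\le qn$, the expected increase of $\Psi$ under RLS$_{k+2}$ is zero if $u\le m$, and otherwise at most
$$\sum_{j\ge0}\pi_j\frac{(2+2j)K^{2j}}{P_k(u-1)}\le5q\sum_{j\ge0}(2+2j)2^{-j}=40q.$$
The run enters $[0,qn]$ at a level of at least $u_0=\lfloor qn/2\rfloor$. Apply Markov's inequality to $\Psi$ at $\lfloor100R(v)\rfloor$ steps after this entry. The probability in question is at most $R(u_0)/R(v)+0.004+o(1)$.

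It remains to bound $R(u_0)/R(v)$. The function $P_k(x)/x$ is non-decreasing for $x\le n/4$. For $k=1$ it is constant. For $k\ge2$ we have $m\ge2$, and by (3) the smallest improvement has probability at least $P_k(x)/2$. So (5) gives $P_k(x-1)\le(1-1/x)P_k(x)$. Consequently,
$$R(u_0)\le\frac n{P_k(u_0)},\qquad R(v)\ge\frac{u_0}{P_k(u_0)}\sum_{3\alpha n<x\le u_0}\frac1x.$$
For a small enough constant $\alpha$, the ratio is at most $0.005$. ∎

*Proof of Lemma 12.* We first show that the final levels are concentrated. For $j\in\{k,k+2\}$, extend $\Delta_j$ by linear interpolation. Define $x_0^{(j)}=n/2$ and $x_{t+1}^{(j)}=x_t^{(j)}-\Delta_j(x_t^{(j)})$. By (7), the map $x\mapsto x-\Delta_j(x)$ is 1-Lipschitz. A run of RLS$_j$ therefore satisfies
$$\mathrm E\bigl[(s_\kappa-x_\kappa^{(j)})^2\bigr]\le\frac n4+\sum_{t<\kappa}\mathrm E[(s_t-s_{t+1})^2]=O(n\sqrt k)=O(n^{1.14}).$$
Here we used that the total progress is at most $n$, and that by Lemma 3(b) each step has second moment $O(\sqrt k\,\Delta_j(s_t))$. Starting levels outside the range of that lemma have probability $e^{-\Omega(n/k)}$ and contribute $o(1)$. Thus each final level is within $n^{0.575}$ of $x_\kappa^{(j)}$ with probability $1-o(1)$.

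Take $\alpha$ from Lemma 14 and the corresponding $\varepsilon$ and $B$ from Lemma 10.

**Case 1: $x_\kappa^{(k)}\ge2\alpha n$.** Then RLS$_k$ has $s_\kappa\ge\alpha n$ with probability $1-o(1)$. Let $z=(B+1)/\varepsilon$. Every level with $s\ge\alpha n$ and $\theta(s)\le z/\sqrt k$ has $P_k(s)=\Omega(1)$. If $z/\sqrt k\le c_0$, this follows from Lemma 3(a) and monotonicity. Otherwise $k=O(1)$, and it suffices to flip $k$ wrong bits.

For $C_0$ large enough, Chernoff bounds show that the run leaves these levels within $C_0n$ steps with probability $1-o(1)$. Hence $\theta_\kappa>z/\sqrt k$ with probability $1-o(1)$. Lemma 10 with $\Lambda=1-2\alpha$ then gives a coupled lead of at least $n/k^{3/2}-W$, where $\mathrm E[W^2]=O(n)$. Since $n/k^{3/2}=\Omega(n^{0.58})$, concentration implies $x_\kappa^{(k+2)}-x_\kappa^{(k)}=\Omega(n^{0.58})$. So RLS$_k$ also wins against an independent run with probability $1-o(1)$.

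**Case 2: $x_\kappa^{(k)}<2\alpha n$.** Let $v$ be the smallest level with $\Pr(\tau_k(v)\le\kappa)\ge0.99$. By concentration, $v\le3\alpha n$. Minimality and Markov's inequality give $0.01<R(v-1)/\kappa$, so $\kappa<100R(v-1)$.

With probability at least $0.98$ we have $\tau_k(v)\le\min\{\kappa,100R(v)\}$. Applying Lemma 14 to $v$ and to $v-1$, we find that with probability at least $0.96$,
$$\tau_k(v)\le\kappa,\qquad\tau_k(v)<\tau_{k+2}(v),\qquad\tau_{k+2}(v-1)>\kappa.$$
Then either RLS$_k$ ends strictly closer to the optimum, or both runs end at $v$ and RLS$_k$ arrived first. In both cases RLS$_k$ wins. ∎
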